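\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{rmk}[lem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\tilde{O}}
\newcommand{\dH}{d_{\mathrm{H}}}

\title{The optimal trade-off between stages and queries\\ for recovering a mixture of sparse linear classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oracle holds $\ell$ unknown $k$-sparse vectors in $\R^n$. It answers a query $x$ with the sign of the inner product of $x$ and one of these vectors, drawn at random. Gandikota, Mazumdar and Pal recovered all the vectors to accuracy $\epsilon$ with $\tO(\ell^6k^3+\ell^3k/\epsilon)$ queries in two stages, assuming that each vector uses a coordinate that no other vector uses. We show that two stages need only $\tO(\ell^2\sqrt{k(k+\ell)/\epsilon})$ queries, whatever the supports are, provided that no two vectors are nearly opposite. Some condition of this kind is unavoidable. (Vectors within $2\epsilon$ of each other may share an estimate.) More generally, for every $r$ the query complexity with $r$ stages is
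\[
\ell^2\min\Big\{k/\epsilon,\ \big(k(k+\ell)^{r-1}/\epsilon\big)^{1/r}\Big\}
\]
up to logarithmic factors: our upper and lower bounds match in $\ell$, $k$, $\epsilon$ and $r$ simultaneously. Under the original hypotheses, which allow nearly opposite vectors, we also reduce the two-stage dependence on the accuracy from $1/\epsilon$ to $1/\sqrt{\epsilon}$.
\end{abstract}

\section{Introduction}

Binary labels collected from a heterogeneous population are often better explained by several linear rules than by one. A mixture of linear classifiers \cite{SIM14} models this by letting a hidden, randomly chosen hyperplane produce each label. Gandikota, Mazumdar and Pal \cite{GMP20} introduced a query version of the model, following work on mixed sparse regression \cite{KMMP19,YPCR19}. The learner chooses the points to be labelled and has to find the $\ell$ normal vectors, each of which is $k$-sparse.

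When labels come from a crowd or an experiment, queries are sent in batches, called \emph{stages}. Both the number of queries and the number of stages are then costs. In this paper we determine how one can be traded for the other.

\paragraph{1-bit compressed sensing.}
For $\ell=1$, accuracy $\epsilon$ takes $\tilde\Theta(k/\epsilon)$ non-adaptive queries \cite{JLBB13}. Baraniuk, Foucart, Needell, Plan and Wootters \cite{BFNPW17} made the error decay exponentially by aiming each batch of measurements at the error of the current estimate. Our algorithm zooms in on its estimates in the same way.

\paragraph{Mixture of sparse linear classifiers.}
The results of \cite{GMP20} for general $\ell$ require the supports to be \emph{separable}: every vector must have a private coordinate. Their main algorithm \cite[Theorem 2]{GMP20} finds the supports in a first stage and the entries in a second, with $\tO(\ell^6k^3+\ell^3k/\epsilon)$ queries in all. A one-stage variant makes $\tO(\ell^{\ell+3}k^{\ell+2}/\epsilon)$ queries. For two vectors with the same support, they give a bound of order $\epsilon^{-4}$ under further assumptions on the entries. They ask whether separability can be dropped, and they ask for a lower bound that captures the dependence on $\ell$.

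Most later work concerns the supports. These can be recovered without separability \cite{GMP21,Pol21}, and Polyanskii \cite{Pol21} also treats approximate recovery under a structural assumption on the vectors. For separable supports, Li and Mazumdar \cite{LM26} recently reduced the cost of support recovery to $\tO(\ell^5k^3)$ queries in one stage, $\tO(\ell^4k^2)$ in two stages, and $\tO(\ell^4k)$ in $O(\log\log k\ell)$ stages. To our knowledge, all earlier bounds for approximate recovery of mixtures grow at least linearly in $1/\epsilon$, and none comes with a lower bound that matches in $\ell$.

\paragraph{Technical take-away.}
We bypass support recovery, so that every stage improves the estimates. Detecting the effect of one component on a query takes about $\ell^2$ repetitions. Shrinking the errors of all $\ell$ estimates by a factor $\delta$, one estimate at a time, would therefore cost about $\ell^3k/\delta$ queries. We bring this down to $\ell^2(k+\ell)/\delta$.

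The reason is that a direction orthogonal to many current estimates measures all their errors at once. We place the estimates at the leaves of a binary tree and take orthogonal differences of the spans along its edges. This gives $\tO(k+\ell)$ directions that contain, for \emph{each} estimate, an orthonormal basis of its orthogonal complement. Each direction is measured together with a short random sketch, which tells us which value belongs to which component. Aligning answers through joint queries goes back to \cite{KMMP19,YPCR19}. The measurements themselves use a Gaussian variant of the deconvolution that Gautier and Kitamura \cite{GK13} applied to binary choice models.

For the lower bound, we limit the information gained in a stage by a covering argument in the style of Yang and Barron \cite{YB99}, using Haussler's packing theorem \cite{Hau95}. The obstacle is that, after the first stage, the covering errors of different components can reinforce each other. We reveal a random half of the components and use their errors to predict those of the other half. This is a form of symmetrization, close in spirit to the pinning method \cite{Mon08}. The factor $k+\ell$ appears because a hyperplane in $k$ dimensions can pass close to only about $k$ random points.

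\paragraph{Organization.}
Sections~\ref{sec:problem} and~\ref{sec:results} state the problem and the results, and Section~\ref{sec:prelim} collects tools. Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:sep} are proved in Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:sep}.

\section{Problem Statement}\label{sec:problem}

The unknowns are unit vectors $\beta^1,\dots,\beta^\ell\in\R^n$, each with at most $k$ non-zero entries. Given a query $x\in\R^n$, the oracle draws a fresh uniform index $i\in[\ell]$ and returns $\sign\ip{x}{\beta^i}$, where $\sign(0)=+1$. An \emph{$r$-stage algorithm} is a randomized algorithm that submits its queries in at most $r$ batches. Each batch may depend on the responses to earlier batches. We count the total number of queries in the worst case, repetitions included. Throughout, $0<\epsilon\le1/2$.

\begin{prob}[$\epsilon$-recovery \cite{GMP20}]
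Output $k$-sparse unit vectors $\hat\beta^1,\dots,\hat\beta^\ell$ that, after reordering, satisfy $\|\beta^i-\hat\beta^i\|_2\le\epsilon$ for all $i$.
\end{prob}

It is convenient to also have a version in which nearly equal vectors may share an estimate.

\begin{prob}[$\epsilon$-covering]
Output at most $\ell$ unit vectors, each $k$-sparse, such that every $\beta^i$ is within $\epsilon$ of an output and every output is within $\epsilon$ of some $\beta^i$.
\end{prob}

A solution of $\epsilon$-recovery always solves $\epsilon$-covering. If the unknown vectors are pairwise more than $2\epsilon$ apart, no output can serve two of them, and \emph{the two problems are the same}.

\section{Our contributions}\label{sec:results}

The responses of $\beta$ and $-\beta$ cancel on almost every query. Our only assumption excludes this situation.

\begin{assumption}[Gap $\Delta$]\label{as:gap}
For a known $\Delta\in(0,1]$, we have $\|\beta^i+\beta^j\|_2\ge\Delta$ for all $i,j$.
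\end{assumption}

The supports may coincide, and the vectors may be linearly dependent or arbitrarily close to each other. For example, non-negative vectors always have gap $1$. Proposition~\ref{prop:gap} shows that $\Omega(1/\Delta)$ queries can be necessary, so the assumption cannot simply be deleted. Define
\[
Q_r=\ell^2\min\Big\{\frac{k}{\epsilon},\ \Big(\frac{k(k+\ell)^{r-1}}{\epsilon}\Big)^{1/r}\Big\},
\qquad
Q_\infty=\ell^2\min\Big\{\frac{k}{\epsilon},\ k+\ell\Big\}\le Q_r .
\]
The notation $\tO$ and $\tilde\Theta$ hides fixed powers of $\log(n\ell/\epsilon\Delta)$, uniformly in $r$.

\paragraph{Algorithm with any number of stages:}
Our main algorithm attains $Q_r$ for every $r$.

\begin{thm}\label{thm:upper}
Let $r\ge1$. Under Assumption~\ref{as:gap}, there is an $r$-stage algorithm that solves $\epsilon$-covering with probability at least $1-1/n$ using
\[
\tO\big(Q_r+Q_\infty/\Delta\big)
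\]
queries. In particular, it solves $\epsilon$-recovery whenever the unknown vectors are pairwise more than $2\epsilon$ apart.
\end{thm}

\begin{rmk}\label{rmk:time}
The algorithm has an integer parameter $d$ with $2\le d\le\log_2(4\ell)$. It makes $\ell^{O(1/d)}$ times the stated number of queries and performs $(n\ell/\epsilon\Delta)^{O(d)}$ arithmetic operations. The largest $d$ gives Theorem~\ref{thm:upper} in quasi-polynomial time. Constant $d$ gives polynomial time, at the price of an arbitrarily small power of $\ell$ in the number of queries. When $\ell\le\mathrm{polylog}(n)$, this price is absorbed by $\tO$.
\end{rmk}

\paragraph{Matching lower bound:}
No algorithm does better, even if it knows a set of $k$ coordinates that contains all the supports.

\begin{thm}\label{thm:lower}
There are absolute constants $c,\epsilon_0>0$ such that the following holds for $n\ge k\ge3$, $\ell\ge6$, $\epsilon\le\epsilon_0$ and $r\ge1$. An $r$-stage algorithm that solves $\epsilon$-covering (or $\epsilon$-recovery) with probability at least $2/3$ on every mixture with gap $1/4$ makes at least
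\[
c\,Q_r/\log^2(\ell k/\epsilon)
\]
queries. If $\epsilon\le\epsilon_0/\ell^2$, this remains true when the vectors are also promised to be pairwise more than $2\epsilon$ apart.
\end{thm}

Thus for a constant gap $\Delta\le1/4$ the query complexity is $\tilde\Theta(Q_r)$:
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
one stage & two stages, $\epsilon\le k/(k+\ell)$ & unrestricted adaptivity\\ \hline
$\tilde\Theta(\ell^2k/\epsilon)$ & $\tilde\Theta\big(\ell^2\sqrt{k(k+\ell)/\epsilon}\big)$ & $\tilde\Theta\big(\ell^2\min\{k/\epsilon,\,k+\ell\}\big)$
\end{tabular}
\end{center}
For an arbitrarily small gap, the two theorems still match once $\epsilon\le\Delta^rk/(k+\ell)$.

\paragraph{Separable supports without Assumption~\ref{as:gap}:}
The hypotheses of \cite{GMP20} are as follows. The bound $\tau$ is used there, as it is here, only to decide how large certain query entries must be.

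\begin{assumption}\label{as:sep}
Each $\beta^i$ is non-zero at some coordinate where all the other vectors vanish. All non-zero entries have magnitude at least a known $\tau>0$.
\end{assumption}

Such vectors satisfy $\|\beta^i\pm\beta^j\|_2\ge\tau$ for $i\ne j$. Theorem~\ref{thm:upper}, run with accuracy $\min\{\epsilon,\tau/3\}$, therefore solves $\epsilon$-recovery with $\tO(Q_r+\ell^2(k+\ell)/\tau)$ queries. Since $\tau$ may be tiny, we also prove a bound that does not involve $\tau$ or $\Delta$ at all.

\begin{thm}\label{thm:sep}
Let $r\ge1$. Under Assumption~\ref{as:sep}, there is a polynomial-time $r$-stage algorithm that solves $\epsilon$-recovery with probability $1-O(1/n)$ using $\tO\big(\ell^5k^3+\ell^2k(\ell k/\epsilon)^{1/r}\big)$ queries.
\end{thm}

The first term is the cost of the support recovery scheme of \cite{LM26}. For $r=2$, the second term is $\ell^{5/2}k^{3/2}/\sqrt\epsilon\le\ell^3k^2+\ell^2k/\epsilon$. Up to logarithmic factors, Theorem~\ref{thm:sep} therefore improves \cite[Theorem 2]{GMP20} under that theorem's own hypotheses.

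\section{Preliminaries}\label{sec:prelim}

Norms are Euclidean and logarithms are natural unless marked otherwise. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\bar a=a/\|a\|$, and $(K;V)$ for the matrix obtained by stacking $K$ on top of $V$. The Hausdorff distance between finite sets is $\dH$, so $\epsilon$-covering asks for $\dH\le\epsilon$.

For non-zero vectors $a$ and $b$, the triangle inequality gives
\begin{equation}\label{eq:norm}
\|\bar a-\bar b\|\le2\|a-b\|/\|a\|.
\end{equation}
A matrix $A$ has \emph{distortion $\lambda$} on a subspace if $\|z\|/\lambda\le\|Az\|\le\lambda\|z\|$ for all $z$ in that subspace. If $A$ has distortion $\lambda$ on the span of unit vectors $u$ and $v$, then \eqref{eq:norm} with $a=u/\|Au\|$ and $b=-v/\|Av\|$ gives
\begin{equation}\label{eq:gap}
\|\overline{Au}+\overline{Av}\|\ge\|u+v\|/(2\lambda^2).
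\end{equation}

\subsection{Pruning and amplification}

\begin{lem}\label{lem:prune}
Suppose $\dH(\mathcal A,\mathcal B)\le\xi$, and let $\mathcal A'$ be a maximal subset of $\mathcal A$ with pairwise distances greater than $2\xi$. Then $\dH(\mathcal A',\mathcal B)\le3\xi$, and distinct points of $\mathcal A'$ are within $\xi$ of distinct points of $\mathcal B$. In particular, $|\mathcal A'|\le|\mathcal B|$.
\end{lem}
\begin{proof}
Every point of $\mathcal A$ is within $2\xi$ of $\mathcal A'$, and no point of $\mathcal B$ is within $\xi$ of two points of $\mathcal A'$.
\end{proof}

The next lemma is the median trick for metric spaces \cite{NY83}.

\begin{lem}\label{lem:boost}
Suppose an algorithm solves $\epsilon$-covering with probability at least $2/3$. Then $O(\log(2/\zeta))$ parallel copies of it solve $3\epsilon$-covering with probability at least $1-\zeta$.
\end{lem}
\begin{proof}
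Return an output that is within Hausdorff distance $2\epsilon$ of more than half of the outputs. With probability at least $1-\zeta$, more than half of the copies succeed. In that case such an output exists, and any such output is within $2\epsilon$ of a successful one.
\end{proof}

\subsection{Random projections}

\begin{lem}[\cite{BDDW08,Can08}]\label{lem:rip}
For some $D=O(k\log(en/k))$, $D\ge2$, a $D\times n$ matrix $\Phi$ with independent $\mathcal N(0,1/D)$ entries satisfies, with probability at least $0.9$,
\[
\tfrac34\|x\|^2\le\|\Phi x\|^2\le\tfrac54\|x\|^2\qquad\text{for all $2k$-sparse }x.
\]
For such $\Phi$, if $x$ is $k$-sparse and $\|z-\Phi x\|\le\xi$, then any minimizer of $\|x'\|_1$ subject to $\|z-\Phi x'\|\le\xi$ is within $C\xi$ of $x$.
\end{lem}

Keeping only the $k$ largest entries of the minimizer at most doubles the error.

\begin{lem}\label{lem:tag}
Let $d,D\ge2$, and fix $q$ subspaces of $\R^D$ of dimension at most $2$. With probability at least $1-\zeta$, a $d\times D$ matrix with independent $\mathcal N(0,1/d)$ entries has distortion $C(q/\zeta)^{C/d}$ on all of them.
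\end{lem}
\begin{proof}
We may assume that the subspaces are planes. Let $g_1,g_2$ be the images of an orthonormal basis of one plane. The numbers $\|g_1\|$, $\|g_2\|$ and $\mathrm{dist}(g_2,\R g_1)$ are distributed as $\chi_d/\sqrt d$ or $\chi_{d-1}/\sqrt d$. They all lie in $[1/\mu,\mu]$ except with probability $(C/\mu)^{d-1}$. When they do, the larger singular value of $[g_1\ g_2]$ is at most $2\mu$, and the product of the two singular values is at least $\mu^{-2}$. The distortion is then $2\mu^3$. Take $\mu=C(q/\zeta)^{1/(d-1)}$ and apply a union bound.
\end{proof}

\subsection{Estimating local counts}

The following test function counts the components near a given direction.

\begin{lem}\label{lem:kernel}
For an integer $N\ge1$, let $\kappa(\rho)=\frac1N\sum_{j=N}^{2N-1}\rho^{2j+1}$. There is an explicit polynomial $\psi$ of degree less than $4N$ such that, for unit vectors $u,v$ and a standard Gaussian vector $g$,
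\[
\E\big[\psi(\ip gu)\,\sign\ip gv\big]=\kappa(\ip uv),\qquad \E\big[\psi(\ip gu)^2\big]\le18\sqrt N .
\]
Moreover, $-e^{-N\|u+v\|^2}\le\kappa(\ip uv)\le e^{-N\|u-v\|^2}$, and $\kappa(\ip uv)\ge7/8$ if $\|u-v\|\le1/(4\sqrt N)$.
\end{lem}
\begin{proof}
The orthonormal Hermite polynomials satisfy $\E[h_s(\ip gu)h_t(\ip gv)]=\mathbf 1[s=t]\ip uv^s$. Write $\sign=\sum_sa_sh_s$. Then $\sum_sa_s^2\rho^s=\frac2\pi\arcsin\rho$, so for $j\ge1$,
\[
a_{2j+1}^2=\frac{2}{\pi(2j+1)}\binom{2j}{j}4^{-j}\ge\frac1{\pi(2j+1)\sqrt j}.
\]
The polynomial $\psi=\frac1N\sum_{j=N}^{2N-1}h_{2j+1}/a_{2j+1}$ satisfies the first identity. Its second moment is at most $\pi\cdot4N\sqrt{2N}/N\le18\sqrt N$. For the remaining claims, use that $\kappa$ is odd, that $\rho^{4N}\le\kappa(\rho)\le\rho^{2N}$ on $[0,1]$, and that $\ip uv=1-\|u-v\|^2/2$.
\end{proof}

\section{Multi-stage Approximate Recovery}\label{sec:upper}

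\subsection{Proof of Theorem~\ref{thm:upper}}

We first compress the problem to dimension $D=\tO(k)$ and then make no further use of sparsity until the end. Each stage is one call to the procedure in the following lemma, whose proof is given in Section~\ref{sec:refine}.

\begin{lem}\label{lem:refine}
Suppose the oracle holds unit vectors $z_1,\dots,z_\ell\in\R^D$ with $\|z_i+z_j\|\ge\delta$ for all $i,j$, where $0<\delta\le1$. Suppose we are given $\eta\in(0,2]$ and $L\le\ell$ unit vectors, called \emph{centers}, such that every $z_i$ is within $\eta$ of a center. Let $\zeta\le1/2$ and $2\le d\le\log_2(4\ell)$. The procedure \textsc{Refine} makes
\[
\ell^{2+C/d}\cdot\frac{D+L}{\delta}\cdot\Big(\frac{\log(2\ell D/\delta)}{\zeta}\Big)^{C}
\]
non-adaptive queries and runs in time $(\ell D/\delta\zeta)^{O(d)}$. With probability at least $1-\zeta$, it returns at most $\ell$ unit vectors at Hausdorff distance at most $\delta\eta$ from $\{z_1,\dots,z_\ell\}$.
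\end{lem}

Let $c_1$ be a small absolute constant. A \emph{schedule} is a sequence $\delta_1,\dots,\delta_r\in(0,\Delta/3]$ whose product is at most $c_1\epsilon$.

\begin{algorithm}[h!]
\caption{\textsc{Multi-Stage Recovery}}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A schedule $\delta_1,\dots,\delta_r$.
\STATE Draw $\Phi$ as in Lemma~\ref{lem:rip}. A query $x\in\R^D$ is sent to the oracle as $\Phi^\top x$.
\STATE Let $\mathcal C$ consist of one arbitrary unit vector in $\R^D$, and let $\eta=2$.
\FOR{$t=1,\dots,r$}
\STATE Run \textsc{Refine} with centers $\mathcal C$ and parameters $\eta$, $\delta_t$ and $\zeta=1/(10r)$.
\STATE Replace $\mathcal C$ by its output and $\eta$ by $\delta_t\eta$. Abort unless $1\le|\mathcal C|\le\ell$.
\ENDFOR
\STATE Decode each element of $\mathcal C$ by Lemma~\ref{lem:rip} with $\xi=2c_1\epsilon$, keep the $k$ largest entries, and normalize.
\end{algorithmic}
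\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper} and Remark~\ref{rmk:time}]
We may assume $r\le\lceil\log_2(1/\epsilon)\rceil$, since further stages reduce $Q_r$ by a factor of at most $2$.

Suppose $\Phi$ satisfies Lemma~\ref{lem:rip}. The queries $\Phi^\top x$ simulate an oracle for the vectors $z_j=\overline{\Phi\beta^j}$, and these have gap $\Delta/3$ by \eqref{eq:gap}. By Lemma~\ref{lem:refine} and induction, with probability at least $0.9$ the final set $\mathcal C$ is within Hausdorff distance $2c_1\epsilon$ of $\{z_j\}$. Now $z_j=\Phi x_j$, where $x_j$ is a positive multiple of $\beta^j$ of norm at least $1/2$. By Lemma~\ref{lem:rip} and \eqref{eq:norm}, any element of $\mathcal C$ within $2c_1\epsilon$ of $z_j$ is decoded to within $Cc_1\epsilon\le\epsilon/3$ of $\beta^j$. So Algorithm~\ref{alg:main} solves $\epsilon/3$-covering with probability at least $0.8$. Lemma~\ref{lem:boost} turns this into $\epsilon$-covering with probability $1-1/n$.

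Apart from the factor $\ell^{C/d}$, the first stage costs $\tO(\ell^2k/\delta_1)$ queries, because it has a single center. Stage $t\ge2$ costs $\tO(\ell^2(k+\ell)/\delta_t)$ queries. Put $\omega=k/(k+\ell)$, so that
\begin{equation}\label{eq:Q}
Q_r=\ell^2(k+\ell)\min\{\omega/\epsilon,\ (\omega/\epsilon)^{1/r}\}.
\end{equation}
If $\epsilon\ge\omega$, use a single stage with $\delta_1=\min\{\Delta/3,c_1\epsilon\}$. The cost is $\tO(\ell^2k/\epsilon+\ell^2k/\Delta)$, and here $Q_r=Q_\infty=\ell^2k/\epsilon$. If $\epsilon<\omega$, let
\[
\delta=\min\{\Delta/3,\ (\epsilon/\omega)^{1/r}\},\qquad \delta_1=c_1\omega\delta,\qquad\delta_2=\dots=\delta_r=\delta .
\]
This is a schedule, and every stage costs $\tO(\ell^2(k+\ell)/\delta)=\tO(Q_r+Q_\infty/\Delta)$. For $d=\lfloor\log_2(4\ell)\rfloor$, the factor $\ell^{C/d}$ is constant. The time bound follows from Lemma~\ref{lem:refine}.
\end{proof}

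\subsection{Proof of Lemma~\ref{lem:refine}}\label{sec:refine}

\paragraph{Measuring a few linear forms.}
Signs do not reveal scale. We fix the scale with a $d\times D$ matrix $T$, by working with the vectors
\[
b_j=z_j/\|Tz_j\|.
\]
The next lemma measures a few linear forms of all the $b_j$ at once, without saying which value belongs to which vector.

\begin{lem}\label{lem:probe}
Let $0<\gamma\le1$. Suppose that $Tz_j\ne0$ and $\|Tb_i+Tb_j\|\ge\gamma$ for all $i,j$. For any matrix $M$ with $D$ columns and at most $2d$ rows, there is a procedure $\textsc{Probe}(M)$ that makes $O\big(\ell^2d\,\gamma^{-1}\log^2(2\ell/\gamma\zeta')\big)$ non-adaptive queries and runs in time $(2\ell/\gamma)^{O(d)}\mathrm{poly}(D,\log(1/\zeta'))$. It returns a list of vectors of norm at most $1$. With probability at least $1-\zeta'$:
\begin{enumerate}
\item[(P1)] every entry of the list is within $\gamma$ of some $Mb_j$;
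\item[(P2)] every $Mb_j$ of norm at most $1$ is within $\gamma$ of some entry.
\end{enumerate}
\end{lem}
\begin{proof}
Let $u_j=\overline{(Tb_j,Mb_j)}$. Put $s=\gamma/8$, $N=\lceil s^{-2}\log(8\ell)\rceil$ and $\nu=1/(16\sqrt N)$. Each query is $(T;M)^\top g$ for a fresh standard Gaussian vector $g$. Its response $y$ equals $\sign\ip g{u_j}$ for a uniform $j$. By Lemma~\ref{lem:kernel}, for a unit vector $u$ the variable $\ell\,y\,\psi(\ip gu)$ has variance at most $18\ell^2\sqrt N$ and mean
\[
H(u)=\sum_j\kappa(\ip u{u_j}).
\]
A \emph{candidate} is a pair $(t,q)$, where $t$ lies in a $\nu$-net of the unit sphere of $\R^d$ and $q$ lies in a $\nu$-net of the unit ball of the target space of $M$. There are at most $(3/\nu)^{3d}$ candidates. By the median-of-means estimator and a union bound, $O(\ell^2\sqrt N(d\log(3/\nu)+\log(1/\zeta')))$ queries estimate $H(\overline{(t,q)})$ to within $1/8$ for all candidates, with probability at least $1-\zeta'$. Assume that they do. We list $q$ whenever some candidate $(t,q)$ has estimate at least $1/2$.

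For (P1), let $u=\overline{(t,q)}$ come from such a candidate. Then $H(u)\ge3/8$, so some term of $H(u)$ exceeds $1/(8\ell)$. The corresponding $j$ has $\|u-u_j\|\le s$. Let $a$ and $a'$ be the norms of the first blocks of $u$ and $u_j$. Then $a\ge1/\sqrt2$ and $|a-a'|\le s$, so $a'\ge1/2$. The second blocks are $aq$ and $a'Mb_j$. Hence
\[
a'\|q-Mb_j\|\le\|aq-a'Mb_j\|+|a-a'|\le2s,
\]
and $\|q-Mb_j\|\le4s\le\gamma$.

For (P2), suppose $\|Mb_i\|\le1$. Take a candidate with $t$ within $\nu$ of $Tb_i$ and $q$ within $\nu\le\gamma$ of $Mb_i$, and let $u=\overline{(t,q)}$. By \eqref{eq:norm}, $\|u-u_i\|\le1/(4\sqrt N)\le s$. So the $i$-th term of $H(u)$ is at least $7/8$. For every $j$, applying \eqref{eq:norm} to the first blocks of $u_i$ and $-u_j$ gives
\[
\gamma\le\|Tb_i+Tb_j\|\le2\sqrt2\,\|u_i+u_j\|.
\]
Thus $\|u+u_j\|\ge\gamma/3-s\ge s$, and every term of $H(u)$ is at least $-1/(8\ell)$. Therefore $H(u)\ge3/4$, and $q$ is listed.
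\end{proof}

\paragraph{Sharing directions among the centers.}
Put the centers at the leaves of a binary tree of depth $\lceil\log_2L\rceil$ in which every internal node has two children. Let $U_v$ be the span of the centers below the node $v$, and define
\[
W_{\mathrm{root}}=U_{\mathrm{root}}^\perp,\qquad W_v=U_{\mathrm{parent}(v)}\cap U_v^\perp\quad\text{for all other }v.
\]
Let $\Pi_v$ be the orthogonal projection onto $W_v$, and let $p_v=\dim W_v$. For a center $c$, let $P_c=I-cc^\top$, and let $\mathsf{path}(c)$ be the set of nodes from the root to $c$, both included.

The spaces $U_v$ are nested along a path and end in the line through $c$. So the spaces $W_v$ along the path are mutually orthogonal and add up to $c^\perp$. Also, for a node $v$ other than the root, $p_v$ is at most the number of leaves below the sibling of $v$. Each level below the root therefore has total dimension at most $L$. In summary,
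\begin{equation}\label{eq:tree}
\sum_{v\in\mathsf{path}(c)}\Pi_v=P_c,\qquad\qquad\sum_vp_v\le D+L\lceil\log_2L\rceil .
\end{equation}

\paragraph{The procedure.}
With $C$ large enough, set
\[
\lambda=C(\ell/\zeta)^{C/d}\sqrt{\log(\ell D/\zeta)},\qquad\rho=8\lambda^4\eta,\qquad\gamma=\delta/(3000\lambda^{10}).
\]
For matrices $K$ and $V$, the \emph{table from $K$ to $V$} is the output of $\textsc{Probe}((K;V)/\rho)$, multiplied by $\rho$. We read each of its entries as a pair (key, value). To \emph{look up} a vector $t$ is to return the value of an entry whose key is nearest to $t$. The procedure is Algorithm~\ref{alg:refine}. All its queries are made in lines 2--4, and none depends on a response.

\begin{algorithm}[h!]
\caption{\textsc{Refine}}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Draw $T$ as in Lemma~\ref{lem:tag}, and a uniformly random orthonormal basis $(w_{v,s})_{s\le p_v}$ of each $W_v$.
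\STATE For each center $c$, run $\textsc{Probe}(M_c)$, where $M_c=(TP_c/\eta\,;\,c^\top)/(2\lambda^2)$.
\STATE For each center $c$ and each $v\in\mathsf{path}(c)$, build the table from $TP_c$ to $T\Pi_v$.
\STATE For each node $v$ and each $s\le p_v$, build the table from $T\Pi_v$ to $\sqrt{p_v}\,w_{v,s}^\top$.
\FOR{each center $c$ and each entry $(t/\eta,\hat\alpha)/(2\lambda^2)$ of its list from line 2}
\STATE For $v\in\mathsf{path}(c)$, look up $t$ in the table for $(c,v)$ to obtain $t_v$.
\STATE For $v\in\mathsf{path}(c)$ and $s\le p_v$, look up $t_v$ in the table for $(v,s)$ to obtain $q_{v,s}$.
\STATE Let $\hat b^\perp=\sum_{v\in\mathsf{path}(c)}\sum_{s\le p_v}q_{v,s}w_{v,s}/\sqrt{p_v}$ and $\hat b=\hat\alpha c+\hat b^\perp$. Record $\hat b/\|\hat b\|$.
\ENDFOR
\STATE Return a maximal set of recorded vectors with pairwise distances greater than $2\delta\eta/3$.
\end{algorithmic}
\end{algorithm}

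\begin{proof}[Proof of Lemma~\ref{lem:refine}]
By \eqref{eq:tree}, there are $O(D+L\log(2L))$ probes. We divide a failure probability of $\zeta/2$ equally among them. The bounds on queries and time then follow from Lemma~\ref{lem:probe}.

\emph{Good events.} With probability at least $1-\zeta/2$, the following hold for all $i,j$.
\begin{enumerate}
\item[(G1)] $T$ has distortion $\lambda$ on $\Pi\,\mathrm{span}(z_i,z_j)$, for each $\Pi$ among $I$, the $P_c$ and the $\Pi_v$.
\item[(G2)] $\sqrt{p_v}\,|\ip{w_{v,s}}a|\le\lambda\|\Pi_va\|$ for all $v,s$ and for $a\in\{b_i,\ b_i-b_j\}$.
\end{enumerate}
Indeed, (G1) is Lemma~\ref{lem:tag} applied to at most $3\ell^3$ subspaces. The bases are independent of $T$, so each inequality in (G2) fails with probability at most $2e^{-\lambda^2/2}$, by the standard bound on spherical caps.

By (G1) and \eqref{eq:gap}, we have $1/\lambda\le\|b_j\|\le\lambda$ and $\|Tb_i+Tb_j\|\ge\delta/(2\lambda^2)\ge\gamma$. So Lemma~\ref{lem:probe} applies, and we assume that all probes succeed. If $v\in\mathsf{path}(c)$, then $\|\Pi_va\|\le\|P_ca\|$ for every $a$. Hence (G1) and (G2) show that every table from $K$ to $V$ in lines 3 and 4 satisfies
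\begin{equation}\label{eq:lip}
\|V(b_i-b_j)\|\le\lambda^2\|K(b_i-b_j)\|\qquad\text{for all }i,j.
\end{equation}

\emph{Look-ups.} Suppose $\|(K;V)b_j\|\le\rho$ and $\|t-Kb_j\|\le\xi$, where $\xi\ge\rho\gamma$. By (P2), the entry $(t',q')$ with the nearest key has $\|t'-t\|\le2\xi$. By (P1), this entry is within $\xi$ of $(K;V)b_i$ for some $i$. So $\|K(b_i-b_j)\|\le4\xi$, and \eqref{eq:lip} gives
\begin{equation}\label{eq:look}
\|q'-Vb_j\|\le5\lambda^2\xi .
\end{equation}
This holds whether or not $i=j$, which is why nearby components cause no difficulty.

\emph{Claim.} If an entry in line 5 is within $\gamma$ of $M_cb_j$, then the vector recorded for it is within $\delta\eta/3$ of $z_j$.

To prove this, write $b_j=\alpha c+b^\perp$ with $b^\perp=P_cb_j$. By hypothesis,
\[
\|t-Tb^\perp\|\le2\lambda^2\eta\gamma\le\rho\gamma,\qquad|\hat\alpha-\alpha|\le2\lambda^2\gamma .
\]
The entry has norm at most $1$, so $\|M_cb_j\|\le2$. By (G1) this gives $\|b^\perp\|\le4\lambda^3\eta$. By (G1) and (G2), both $\|Kb_j\|$ and $\|Vb_j\|$ are then at most $4\lambda^4\eta=\rho/2$ for every table used in lines 6 and 7. Two applications of \eqref{eq:look} yield
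\[
\big|q_{v,s}-\sqrt{p_v}\ip{w_{v,s}}{b_j}\big|\le25\lambda^4\rho\gamma .
\]
Each node of the path thus contributes an error of norm at most $25\lambda^4\rho\gamma$ to $\hat b^\perp$. These errors are orthogonal, and the path has at most $\lambda^2$ nodes. By \eqref{eq:tree},
\[
\|\hat b^\perp-b^\perp\|\le25\lambda^5\rho\gamma=200\lambda^9\gamma\eta .
\]
The error in $\hat\alpha$ does not carry a factor $\eta$, so we treat it in two cases.
\begin{itemize}
\item If $|\alpha|\ge1/(2\lambda)$, let $\theta=\hat\alpha/\alpha$. Then $|\theta-1|\le4\lambda^3\gamma\le1/2$, and $\hat b-\theta b_j=(\hat b^\perp-b^\perp)+(1-\theta)b^\perp$. The last term has norm at most $16\lambda^6\gamma\eta$.
\item Otherwise let $\theta=1$. Now $\|b^\perp\|\ge1/(2\lambda)$, which forces $8\lambda^4\eta\ge1$. Hence $|\hat\alpha-\alpha|\le16\lambda^6\gamma\eta$.
\end{itemize}
In both cases $\theta\ge1/2$ and $\|\hat b-\theta b_j\|\le216\lambda^9\gamma\eta<1/(2\lambda)\le\|\theta b_j\|$. So $\hat b\ne0$, and by \eqref{eq:norm} the recorded vector is within $864\lambda^{10}\gamma\eta\le\delta\eta/3$ of $z_j$. This proves the claim.

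\emph{Conclusion.} By (P1) and the claim, every recorded vector is within $\delta\eta/3$ of some $z_j$. Conversely, each $z_j$ has a center $c$ with $\|P_cz_j\|\le\|z_j-c\|\le\eta$. For this center, $\|TP_cb_j\|\le\lambda^2\eta$ and $|\ip c{b_j}|\le\lambda$, so $\|M_cb_j\|\le1$. By (P2) and the claim, some recorded vector is within $\delta\eta/3$ of $z_j$. Lemma~\ref{lem:prune} completes the proof.
\end{proof}

\begin{rmk}
The law of the responses enters only through the function $H$ in Lemma~\ref{lem:probe}. That proof is unchanged if $H(u)=\ell\sum_j\pi_j\kappa(\ip u{u_j})$ for unknown weights with $\pi_j\ge1/\ell$ and $\sum_j\pi_j\le1$. The covering guarantee therefore extends to non-uniform mixtures with an unknown number of components. It also allows each response to be flipped independently with probability $q<1/2$, which multiplies all weights by $1-2q$.
\end{rmk}

\section{Lower Bound}\label{sec:lower}

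\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\Lambda=\log(\ell k/\epsilon)$, $\zeta=1/\log(1/\epsilon)$ and $p=k-1$. By Lemma~\ref{lem:boost}, at the cost of a factor $O(\Lambda)$ in the number of queries, we may assume that the algorithm solves $3\epsilon$-covering with probability at least $1-\zeta/2$. Let $m\ge1$ bound the number of queries of this amplified algorithm. It suffices to prove $m\ge cQ_r/\Lambda$, so we may assume $m\le\ell^2k/\epsilon$.

\paragraph{The hard instances.}
All vectors are supported on the first $k$ coordinates, which we identify with $\R\times\R^p$. For a large constant $C_0$, and with $\epsilon_0\le1/(2C_0)$, let
\[
L=\min\big\{\lfloor\ell/2\rfloor,\ \lfloor p/(2C_0\epsilon)\rfloor\big\},\qquad\eta=\frac p{p+L}.
\]
Then $L\ge1$, $L\eta\le p$ and $\eta\ge C_0\epsilon$. Let $\Theta=(\theta_1,\dots,\theta_L)$ consist of independent uniform points in the ball of radius $1/10$ in $\R^p$. For $i\le L$, set $\beta^i=\overline{(1,\theta_i)}$. These vectors lie within $6^\circ$ of $(1,0)$.

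The other $\ell-L$ vectors are \emph{anchors}, whose purpose is to keep the responses noisy. They have the form $(\cos\phi,f\sin\phi)$ for a single unit vector $f\in\R^p$. Their angles $\phi$ are divided as equally as possible among the arcs $[25^\circ,35^\circ]$, $[145^\circ,155^\circ]$ and $[265^\circ,275^\circ]$, and are evenly spaced within each arc. Each arc receives at least $\ell/12$ anchors. Every vector of the mixture is at least $19^\circ$ from the negative of every other, so the mixture has gap $1/4$.

Each anchor is at distance at least $c/\ell$ from all other vectors. Two of the first $L$ vectors are within $2\epsilon$ of each other with probability at most $(C\epsilon)^p\le(C\epsilon)^2$. So if $\epsilon\le\epsilon_0/\ell^2$, the promise in the last sentence of the theorem fails with probability at most $\ell^2(C\epsilon)^2\le\zeta/2$. In both versions of the theorem, the algorithm thus fails with probability at most $\zeta$, for every $f$.

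Write the first $k$ coordinates of a query as $(x_0,x')$. Once its random seed is fixed, the algorithm has finitely many possible queries. Almost every $f$ satisfies $\ip{x'}f\ne0$ for all of those with $x'\ne0$. By averaging, we fix a seed and such an $f$ for which the failure probability, over $\Theta$ and the oracle, is at most $\zeta$.

A query with $x'=0$ has a response law that does not depend on $\Theta$. Such queries contribute nothing to the divergences below, and we leave them out of all sums. We scale every other query so that $\|x'\|=1$, and write
\[
x(\theta)=x_0+\ip{x'}\theta,\qquad s_x(\theta)=\mathbf 1[x(\theta)\ge0].
\]
Such a query has a non-zero projection on the plane of the anchors, and every open half-circle contains one of the three arcs. Hence the probability of the response $+1$ is
\begin{equation}\label{eq:F}
F(x)=a(x)+\frac1\ell\sum_{i\le L}s_x(\theta_i)\in\Big[\frac1{12},\frac{11}{12}\Big],
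\end{equation}
where $a(x)$ is the known contribution of the anchors.

\paragraph{Side information.}
Let $Y=(Y_1,\dots,Y_r)$ be the responses, grouped by stage. Put $\sigma=\eta/\sqrt p$ and $v_i=\theta_i+\sigma g_i$, where the $g_i$ are standard Gaussian vectors. Let $R$ be a uniformly random subset of $[L]$. The $g_i$ and $R$ are independent of each other and of $(\Theta,Y)$; the algorithm never sees them. We bound
\[
I^*=I(\Theta;Y\mid Z),\qquad\text{where }Z=\big((v_i)_{i\le L},\ R,\ (\theta_i)_{i\in R}\big),
\]
from both sides. The three lemmas below are proved in Section~\ref{sec:lowerlemmas}. The first says that success requires information.

\begin{lem}\label{lem:fano}
$I^*\ge\frac{Lp}2\big(\log(\eta/\epsilon)-C\big)$, where $C$ does not depend on $C_0$.
\end{lem}

The second says that a query is relevant to few components. Let $A=\sqrt{2\log(2mL)}$, and call a pair $(x,i)$ \emph{close} if $|x(v_i)|\le A\sigma$. Here $x$ ranges over the queries actually made, with multiplicity.

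\begin{lem}\label{lem:close}
The expected number of close pairs is at most $mB$, where $B=C\Lambda Lp/(L+p)\ge1$. The expected number of other pairs with $s_x(v_i)\ne s_x(\theta_i)$ is at most $1$.
\end{lem}

The third turns predictions of the individual signs into a bound on $I^*$.

\begin{lem}\label{lem:predict}
For each stage $t$ and each $i\le L$, let a message $M_{t,i}$ be a function of $(\theta_i,v_i,Y_{<t})$. Suppose that, given $(v_i,Y_{<t})$, it takes at most $K_{t,i}=K_{t,i}(v_i,Y_{<t})$ values. For each query $x$ of stage $t$, let $\hat s_{x,i}\in\{0,1\}$ be a function of $(M_{t,i},v_i,Y_{<t})$. Then
\[
I^*\le\frac12\sum_{t,i}\E\log K_{t,i}+\frac{14}{\ell^2}\,\E\,\big|\{(x,i):\hat s_{x,i}\ne s_x(\theta_i)\}\big| .
\]
\end{lem}

We also use the following theorem of Haussler.

\begin{lem}[\cite{Hau95}]\label{lem:haussler}
Let $1\le h\le N$ be integers. A subset of $\{0,1\}^N$ with VC dimension at most $p$ and pairwise Hamming distances at least $h$ has at most $e(p+1)(2eN/h)^p$ elements.
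\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=\ell^2p$ and $\mu=mB/(Lh)$. We apply Lemma~\ref{lem:predict} twice.

First use empty messages and $\hat s_{x,i}=s_x(v_i)$. By Lemma~\ref{lem:close}, $I^*\le14(mB+1)/\ell^2\le28Lp\mu$. If $C_0$ is large enough, Lemma~\ref{lem:fano} gives $I^*\ge Lp/2$. Hence $\mu\ge1/56$.

Next let $X_{t,i}$ be the list of queries $x$ of stage $t$ for which $(x,i)$ is close. It is determined by $(v_i,Y_{<t})$. The patterns $(s_x(\theta))_{x\in X_{t,i}}$, for $\theta\in\R^p$, form a class of VC dimension at most $p$. Indeed, any $p+1$ affine functions on $\R^p$ satisfy an identity $\sum_ja_jx_j(\theta)=b$ with $a\ne0$. After a change of sign, either $b>0$, or $b=0$ and some $a_j>0$. In both cases, no $\theta$ makes $x_j(\theta)$ negative exactly for those $j$ with $a_j>0$.

Take a maximal family of patterns with pairwise Hamming distances at least $h$. By Lemma~\ref{lem:haussler}, its size $K_{t,i}$ satisfies
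\[
\log K_{t,i}\le p\log\big(C(1+|X_{t,i}|/h)\big).
\]
Let $M_{t,i}$ be a member of this family within distance $h$ of the pattern of $\theta_i$. We predict by $M_{t,i}$ on $X_{t,i}$ and by $s_x(v_i)$ elsewhere. By Lemma~\ref{lem:close}, the expected number of wrong predictions is at most $rLh+1$, and $\frac1L\sum_i\E|X_{t,i}|\le\mu h$ for each $t$. Lemma~\ref{lem:predict} and Jensen's inequality give
\[
I^*\le\frac{rLp}2\log\big(C(1+\mu)\big)+28\,rLp .
\]
Comparing this with Lemma~\ref{lem:fano}, we obtain $(\eta/\epsilon)^{1/r}\le C(1+\mu)\le57C\mu$. In other words,
\[
m\ge\frac c\Lambda\,\ell^2(L+p)\,(\eta/\epsilon)^{1/r}.
\]
If $L=\lfloor\ell/2\rfloor$, then $L+p\ge c(k+\ell)$ and $\eta\ge ck/(k+\ell)$. Otherwise $L\ge ck/\epsilon$, and $\eta\ge\epsilon$. In both cases $m\ge cQ_r/\Lambda$, by \eqref{eq:Q}.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:fano}, \ref{lem:close} and~\ref{lem:predict}}\label{sec:lowerlemmas}

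\begin{proof}[Proof of Lemma~\ref{lem:fano}]
Let $\mathsf h$ denote differential entropy, and let $\upsilon$ be the volume of the unit ball in $\R^p$. The pairs $(\theta_i,v_i)$ are independent, and each $i$ lies outside $R$ with probability $1/2$. Since entropy is subadditive and decreases under conditioning,
\begin{equation}\label{eq:split}
I^*\ge\frac12\sum_{i\le L}\big(\mathsf h(\theta_i\mid v_i)-\mathsf h(\theta_i\mid v_i,Y)\big).
\end{equation}
The capacity of the Gaussian channel gives $I(\theta_i;v_i)\le\frac p2\log(1+\eta^{-2})$. Therefore
\[
\mathsf h(\theta_i\mid v_i)\ge\log\upsilon+p\log\eta-Cp .
\]

To bound the other entropy, take the outputs $u$ of the algorithm that lie within $10^\circ$ of the first basis vector, and map each to $(u_2,\dots,u_k)/u_1$. If the algorithm succeeds, the resulting set is within Hausdorff distance $\xi=C\epsilon$ of $\{\theta_1,\dots,\theta_L\}$. We may assume $\epsilon\le3\xi<1$. Prune this set as in Lemma~\ref{lem:prune}, and call the result $\mathcal A$. It is a function of $Y$.

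Fix $i$ and order $\mathcal A$ by distance from $v_i$. On success, let $J$ be the position of the first point within $3\xi$ of $\theta_i$. On failure, let $J=0$. By Lemma~\ref{lem:prune}, at least $J$ of the points $\theta_j$ lie within $\sigma\|g_i\|+4\xi$ of $v_i$. For $j\ne i$, the point $\theta_j$ is independent of $(\theta_i,g_i)$, and it falls in a given ball of radius $t$ with probability at most $\min\{1,(10t)^p\}\le10t$. Using $\epsilon\le\eta$ and $L\eta\le p$, we get
\[
\E J\le1+10L(\eta+4\xi)\le Cp .
\]
So the Shannon entropy of $J$ is $H(J)\le1+\log(1+\E J)\le Cp$. Given $(v_i,Y,J)$, the point $\theta_i$ lies in a known ball of radius $3\xi$ if $J\ge1$, and in the unit ball otherwise. Hence
\[
\mathsf h(\theta_i\mid v_i,Y)\le H(J)+\log\upsilon+(1-\zeta)\,p\log(3\xi)\le\log\upsilon+p\log\epsilon+Cp,
\]
where we used $\zeta\log(1/\epsilon)=1$. Substituting both bounds in \eqref{eq:split} proves the lemma.
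\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:close}]
Given $(\Theta,Y)$, the queries are fixed, and $x(v_i)-x(\theta_i)$ is $\mathcal N(0,\sigma^2)$. Its magnitude exceeds $A\sigma$ with probability at most $1/(mL)$. So at most one pair is exceptional in this sense, in expectation. A pair that is not close and has $s_x(v_i)\ne s_x(\theta_i)$ is exceptional, which proves the second claim.

A close pair that is not exceptional has $|x(\theta_i)|\le2A\sigma$. Let
\[
S=\max_x\big|\{i:|x(\theta_i)|\le2A\sigma\}\big|,
\]
where the maximum is over all $x$ with $\|x'\|=1$. The expected number of close pairs is at most $m\,\E S+1$. Since $S\le L$ and $\min\{L,p\}\le2Lp/(L+p)$, it remains to show that $\E S\le C\Lambda p$. Note that $A\le C\Lambda$, because $m\le\ell^2k/\epsilon$.

If $A\sigma\ge1$, then $S\le L\le LA\sigma\le Ap$. Otherwise only $|x_0|\le3$ matters. Take a $\sigma$-net of the pairs $(x_0,x')$ with $|x_0|\le3$ and $\|x'\|=1$, of size at most $(C/\sigma)^{p+1}$. Then $S\le\max_xN_x$, where $x$ runs over the net and $N_x=|\{i:|x(\theta_i)|\le4A\sigma\}|$. The one-dimensional marginals of $\theta_i$ have density at most $C\sqrt p$. So $N_x$ is binomial with mean at most $CLA\eta\le CAp$, and $\E e^{N_x}\le e^{CAp}$. By Jensen's inequality,
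\[
\E S\le\log\sum_x\E e^{N_x}\le(p+1)\log(C/\sigma)+CAp\le C\Lambda p. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:predict}]
Let $M_t=(M_{t,i})_{i\notin R}$. By the chain rule,
\[
I^*=\sum_tI(\Theta;Y_t\mid Z,Y_{<t})\le\sum_t\Big(H(M_t\mid Z,Y_{<t})+I(\Theta;Y_t\mid Z,Y_{<t},M_t)\Big).
\]
The set $R$ is independent of the numbers $K_{t,i}$, so the first term is at most $\frac12\sum_i\E\log K_{t,i}$.

For a query $x$ of stage $t$, define
\[
\hat F(x)=a(x)+\frac1\ell\sum_{i\le L}\hat s_{x,i}+\frac2\ell\sum_{i\in R}\big(s_x(\theta_i)-\hat s_{x,i}\big).
\]
This is a function of $(Z,Y_{<t},M_t)$, because $Z$ contains $\theta_i$ for $i\in R$. By \eqref{eq:F},
\[
\hat F(x)-F(x)=\frac1\ell\sum_{i\le L}\big(2\cdot\mathbf 1[i\in R]-1\big)\big(s_x(\theta_i)-\hat s_{x,i}\big).
\]
Condition on $\Theta$, $Y$ and all the $v_i$. The queries and the second factors are then fixed, while the first factors are independent uniform signs. So the conditional mean of $(\hat F(x)-F(x))^2$ is $\ell^{-2}|\{i:\hat s_{x,i}\ne s_x(\theta_i)\}|$. Clip $\hat F(x)$ to $[1/12,11/12]$; by \eqref{eq:F}, this does not increase the error.

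Given $(\Theta,Z,Y_{<t})$, the responses of stage $t$ are independent with parameters $F(x)$. A conditional mutual information is at most the expected divergence from any reference law that depends only on the conditioning variables. We use the product law with parameters $\hat F(x)$, together with the true law for queries with $x'=0$. The divergence between Bernoulli laws with parameters $F$ and $\hat F$ is at most $(F-\hat F)^2/(\hat F(1-\hat F))$. Therefore
\[
I(\Theta;Y_t\mid Z,Y_{<t},M_t)\le14\,\E\sum_{x\text{ in stage }t}\big(F(x)-\hat F(x)\big)^2 .
\]
Summing over $t$ completes the proof.
\end{proof}

\section{Relaxing Assumption~\ref{as:gap} for separable supports (Proof of Theorem~\ref{thm:sep})}\label{sec:sep}

We first show that, for arbitrary supports, a small gap has a real cost.

\begin{prop}\label{prop:gap}
Let $\ell=k=2$. An algorithm that solves $0.1$-covering with probability at least $2/3$ on all mixtures with gap $\Delta$ makes at least $1/(2\Delta)$ queries, however many stages it uses.
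\end{prop}
\begin{proof}
Let $\beta^1$ be uniform on the unit circle of the first two coordinates. Obtain $\beta^2$ by rotating $-\beta^1$ through the angle $\phi\le2\Delta$ for which $\|\beta^1+\beta^2\|=\Delta$. Consider a false oracle that answers $+1$ to queries that vanish on these two coordinates, and tosses a fair coin otherwise. On a fixed query, the two oracles have different response laws with probability at most $\phi/\pi\le\Delta$ over $\beta^1$. A run against the false oracle is independent of $\beta^1$, so it succeeds with probability less than $1/6$. If it makes at most $m$ queries, it can be coupled to agree with a true run except with probability $m\Delta$. Hence $2/3\le1/6+m\Delta$.
\end{proof}

Private coordinates remove this obstacle. As observed in \cite{GMP20}, a large query entry at a private coordinate forces the response of its owner and affects no other vector. We use this to run the case $\ell=1$ of Algorithm~\ref{alg:main} on each vector. In order not to lose a stage, we start these runs before the supports are known.

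\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We may assume $r\le\lceil\log_2(\ell k/\epsilon)\rceil$. Let $\mathcal A$ be Algorithm~\ref{alg:main} for a single vector, with $\Delta=1$, $d=2$ and the schedule
\[
\delta_2=\dots=\delta_r=\delta:=\min\{1/3,\ (\epsilon/\ell k)^{1/r}\},\qquad\delta_1=\min\{1/3,\ c_1\ell k\delta\}.
\]
Amplify it to failure probability $1/(n\ell)$ by Lemma~\ref{lem:boost}. By Section~\ref{sec:upper}, it runs in polynomial time and has error at most $\epsilon$. It makes $\tO(k/\delta_1)$ queries in its first stage and $\tO(k/\delta)$ queries afterwards. We simulate one copy of $\mathcal A$ for each $\beta^i$. All copies use the same random seed, so they share their first-stage queries.

Let $a_i$ be the first private coordinate of $\beta^i$, and let $U$ be the union of the supports, so that $|U|\le\ell k$. For a query $x$, put $G=1+\|x\|/\tau$. Let $N(x)$ be the number of $j$ with $\ip x{\beta^j}\ge0$. By Hoeffding's inequality, $\tO(\ell^2)$ repetitions of each query determine all the values of $N$ used below, except with probability $1/n$.

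\emph{First stage.} Run the non-adaptive scheme of \cite{LM26}. Under Assumption~\ref{as:sep}, it recovers all the supports with probability $1-O(1/n)$ from $\tO(\ell^5k^3)$ queries, in polynomial time. (One can use \cite[Theorem 1]{GMP20} instead, with $\ell^6$ in place of $\ell^5$.) Also draw $O(\ell k\log(n\ell))$ random sets $E\subseteq[n]$, each containing every coordinate independently with probability $1/(2\ell k)$. A given set has $E\cap U=\{a_i\}$ with probability at least $1/(4\ell k)$. So, except with probability $1/n$, every $i$ has such a set. In the same batch, for each first-stage query $x$ of $\mathcal A$ and each set $E$, measure $N(x)$ and $N(x\pm G\mathbf 1_E)$.

Once the supports are known, choose for each $i$ a set with $E\cap U=\{a_i\}$. The two shifts change only the inner product with $\beta^i$. One shift makes it positive and the other makes it negative. Therefore
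\[
\mathbf 1[\ip x{\beta^i}\ge0]=N(x)-\min\{N(x+G\mathbf 1_E),\ N(x-G\mathbf 1_E)\},
\]
and the shift with the larger count reveals $\sigma_i=\sign(\beta^i_{a_i})$. This answers the first stage of all $\ell$ copies. The cost is $\tO(\ell^3k^2/\delta_1)=\tO(\ell^3k^2+\ell^2k/\delta)$.

\emph{Later stages.} To answer a query $x$ of copy $i$, repeat the query $x+G\sum_{j\ne i}\sigma_je_{a_j}$ a total of $\tO(\ell)$ times, where $e_a$ is the $a$-th standard basis vector. Every $\beta^j$ with $j\ne i$ responds $+1$, and $\beta^i$ responds as it does to $x$. So a response $-1$ appears exactly when $\ip x{\beta^i}<0$, except with total probability $1/n$. Over all copies, these stages cost $\tO(\ell^2k/\delta)$.

Finally, $1/\delta\le3(\ell k/\epsilon)^{1/r}$. Adding the costs and the failure probabilities proves the theorem.
\end{proof}

\section{Conclusion and Open Questions}

For mixtures with a constant gap, we have determined the query complexity of locating all the classifiers, for every number of stages and up to logarithmic factors. No condition on the supports is needed. For $\ell\le k$, the dependence on $\ell$ is quadratic. For $\ell\ge k$ and small $\epsilon$, it is $\ell^{3-1/r}$.

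Three questions remain. First, Proposition~\ref{prop:gap} shows that a term of order $1/\Delta$ is needed, but we do not know its best coefficient in terms of $\ell$ and $k$. Second, when several vectors lie within $2\epsilon$ of each other, our algorithm locates them without counting them. We do not know whether they can be counted with $\tO(Q_r)$ queries. Third, for large $\ell$ our polynomial-time algorithm loses an arbitrarily small power of $\ell$, and it would be interesting to remove this loss.

\end{document}
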